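# A Short Proof of the Majorization Description of the Orthogonal Similarity Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Wolkowicz describe the convex hull of the orthogonal similarity set of a real symmetric matrix in three ways: by trace inequalities, by majorization of diagonals, and by majorization of eigenvalues. We prove their full theorem from the spectral theorem and one averaging identity. The identity writes a strictly decreasing vector majorized by a nonincreasing vector $b$ as a convex combination of $b$ and *its own* adjacent transpositions. The transposed terms cancel when we take the distance to a permutation invariant convex set, and continuity covers equal entries. The proof needs no separating hyperplane, induction, rearrangement inequality, or quoted eigenvalue inequality.

**Keywords:** Majorization, orthogonal similarity, convex hull, quadratic assignment problem.

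# 1 Introduction

This paper gives a short proof of [5, Theorem 2.1], the result behind the low dimensional semidefinite relaxations of Ding and Wolkowicz for the quadratic assignment problem

$$(\boldsymbol{QAP})\qquad \min_{X\in\Pi}\ \operatorname{trace}\,(AXBX^T+CX^T).$$

Here $A$ and $B$ are real symmetric matrices and $\Pi$ is the set of permutation matrices. The relaxations replace $XBX^T$ by a variable $Y$. The theorem supplies valid cuts for $Y$ by describing the convex hull of all matrices orthogonally similar to $B$.

The theorem combines classical facts, and our contribution is the proof. The main difficulty is to show that a vector $x$ majorized by $b$ is an average of permutations of $b$. This becomes easy if we also allow permutations of $x$ in the average. When $x$ has distinct entries, the weights can then be written down at once, and the extra terms cancel by symmetry. The resulting lemma gives all the nontrivial inclusions of the theorem.

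## 1.1 Outline

Section 1.2 fixes notation, and Section 1.3 discusses earlier proofs and the ideas we borrow. The proof occupies Section 2: Lemma 2.1 treats vectors and Theorem 2.1 treats matrices. Section 3 compares it with the earlier arguments.

## 1.2 Notation and Preliminaries

We write $\mathcal S^n$, $\mathcal O$ and $\Pi$ for the real symmetric, orthogonal and permutation matrices of order $n$. For $Y\in\mathcal S^n$, the vectors $\lambda(Y)$ and $\operatorname{diag}(Y)$ list its eigenvalues and its diagonal entries. The matrix $\operatorname{Diag}(x)$ is diagonal with diagonal $x$. The standard unit vectors are $e_1,\dots,e_n$, and $\delta^p:=e_1+\dots+e_p$. Set

$$\mathcal O(B):=\{XBX^T:X\in\mathcal O\},\qquad \mathcal P(b):=\operatorname{conv}\{Qb:Q\in\Pi\},\qquad \langle a,b\rangle_-:=\min_{Q\in\Pi}\langle a,Qb\rangle .$$

**Definition 1.1** *Let $\beta_p(x)$ be the sum of the $p$ largest entries of $x\in\mathbb R^n$. Then $x$ is* majorized *by $b$, written $x\preceq b$, if $\beta_p(x)\le\beta_p(b)$ for $p=1,\dots,n$, with equality for $p=n$.*

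The Euclidean distance to a nonempty compact convex set vanishes exactly on that set. By the triangle inequality, it is continuous and convex.

## 1.3 Known Proofs

The equivalence of $x\preceq b$ and $x\in\mathcal P(b)$ is due to Rado [11], who used a separating hyperplane. A recent proof of this kind is [1, Proposition 4.2]. The proof in [5] applies separation in $\mathcal S^n$ and quotes the minimal product formula

$$\min_{X\in\mathcal O}\operatorname{trace}AXBX^T=\langle\lambda(A),\lambda(B)\rangle_- .\tag{1.1}$$

A second route moves from $b$ to $x$ by the successive two-coordinate transfers of Hardy, Littlewood and Pólya [7], see also [10]. A third determines the extreme points of $\{x:x\preceq b\}$, cf. [9]. Finally, [13, Corollary 3.2] derives the eigenvalue description of the hull from the Schur–Horn theorem [14, 8]. Horn's half of that theorem has a short inductive proof by Chan and Li [3], presented in [2].

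Several of our ingredients are old. Expansion (2.1) below is the standard expansion in simple roots. Step 4 in the proof of Theorem 2.1 is Schur's theorem [14], proved with the weights familiar from Fan's maximum principle [6]. Our cancellation is in the spirit of Rådström's cancellation law [12].

The closest precedent we know for identity (2.2) is the work of Chao and Wong [4], which uses $M$-matrices to construct doubly stochastic matrices realizing a majorization. Indeed, for $z=x$, identity (2.2) says that a tridiagonal $M$-matrix carries $x$ to $b$. We cite [4] from memory and claim no priority for that linear relation. We have not seen it used with a cancellation to prove the convex hull theorem.

# 2 Majorization and Convex Hulls

## 2.1 The Permutations of a Vector

An example shows the idea. For $x=(3,2,1)$ and $b=(6,0,0)$ we have

$$5\,(3,2,1)=(6,0,0)+3\,(2,3,1)+(3,1,2).$$

The distance $d$ to $\mathcal P(b)$ is convex and ignores the order of the coordinates. Hence $5d(x)\le 0+3d(x)+d(x)$, which forces $d(x)=0$.

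**Lemma 2.1** *For $x,b\in\mathbb R^n$, the following are equivalent:*

(a) $x\preceq b$;

(b) $x\in\mathcal P(b)$;

(c) $\langle a,x\rangle\ge\langle a,b\rangle_-$ *for all* $a\in\mathbb R^n$.

**Proof.**

1. $\underline{\text{(a)}\Rightarrow\text{(b)}}$: Neither condition depends on the order of the entries, so take $x$ and $b$ nonincreasing. The numbers $s_k:=\sum_{i\le k}(b_i-x_i)$ are nonnegative and $s_n=0$, so

   $$b-x=\sum_{k<n}s_k\,(e_k-e_{k+1}).\tag{2.1}$$

   Let $T_k$ swap coordinates $k$ and $k+1$. For any strictly decreasing $z\in\mathbb R^n$, put $w_k:=s_k/(z_k-z_{k+1})\ge0$. The $k$-th term of (2.1) equals $w_k(z-T_kz)$, and therefore

   $$\Big(1+\sum_{k<n}w_k\Big)\,z=(z+b-x)+\sum_{k<n}w_k\,T_kz.\tag{2.2}$$

   Let $d$ be the distance to $\mathcal P(b)$. Each $T_k$ is an isometry that preserves $\mathcal P(b)$, so $d(T_kz)=d(z)$. By (2.2) and the convexity of $d$,

   $$\Big(1+\sum_{k<n}w_k\Big)\,d(z)\le d(z+b-x)+\sum_{k<n}w_k\,d(z).$$

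   The weights cancel, leaving $d(z)\le d(z+b-x)$. Take $z_i=x_i-i\epsilon$ and let $\epsilon\downarrow0$. This gives $d(x)\le d(b)=0$.

2. $\underline{\text{(b)}\Rightarrow\text{(c)}}$: The inequality holds at each point $x=Qb$ by the definition of $\langle a,b\rangle_-$. It is preserved by convex combinations.

3. $\underline{\text{(c)}\Rightarrow\text{(a)}}$: Take $a=-\sum_{i\in J}e_i$, where $J$ indexes the $p$ largest entries of $x$. This gives $\beta_p(x)\le\beta_p(b)$. Taking $a=\delta^n$ gives $\beta_n(x)\ge\beta_n(b)$. ■

## 2.2 The Orthogonal Similarity Hull

**Theorem 2.1 ([5, Theorem 2.1])** *For every $B\in\mathcal S^n$, the following four sets are equal:*

$$\begin{aligned}
S_1&:=\operatorname{conv}\mathcal O(B),\\
S_2&:=\{Y\in\mathcal S^n:\operatorname{trace}\bar AY\ge\langle\lambda(\bar A),\lambda(B)\rangle_-\ \ \forall\bar A\in\mathcal S^n\},\\
S_3&:=\{Y\in\mathcal S^n:\operatorname{diag}(X^TYX)\preceq\lambda(B)\ \ \forall X\in\mathcal O\},\\
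S_4&:=\{Y\in\mathcal S^n:\lambda(Y)\preceq\lambda(B)\}.
\end{aligned}$$

**Proof.** Put $b:=\lambda(B)$.

1. $\underline{S_2=S_3}$: The symmetric matrices are exactly the matrices $\bar A=X\operatorname{Diag}(a)X^T$ with $X\in\mathcal O$ and $a\in\mathbb R^n$. Here $a$ lists the eigenvalues of $\bar A$, and $\operatorname{trace}\bar AY=\langle a,\operatorname{diag}(X^TYX)\rangle$. Apply (a)$\Leftrightarrow$(c) for each $X$.

2. $\underline{S_3\subseteq S_4}$: Choose an $X$ that diagonalizes $Y$.

3. $\underline{S_4\subseteq S_1}$: Write $Y=X\operatorname{Diag}(y)X^T$ with $X\in\mathcal O$ and $y\preceq b$. By Lemma 2.1, $y\in\mathcal P(b)$. Thus $Y$ is a convex combination of the matrices $X\operatorname{Diag}(Qb)X^T$, $Q\in\Pi$, all of which lie in $\mathcal O(B)$.

4. $\underline{S_1\subseteq S_3}$: The set $S_3=S_2$ is convex, so it suffices to treat $Y\in\mathcal O(B)$. Given $X\in\mathcal O$, write $X^TYX=U\operatorname{Diag}(b)U^T$ with $U\in\mathcal O$. For a set $J$ of $p$ indices,

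   $$\sum_{i\in J}(X^TYX)_{ii}=\langle q,b\rangle,\qquad\text{where } q_j:=\sum_{i\in J}U_{ij}^2 .$$

   The columns and rows of $U$ are unit vectors, so $0\le q_j\le1$ and $\sum_jq_j=p$. Hence $q\preceq\delta^p$, and Lemma 2.1 gives $q\in\mathcal P(\delta^p)$. Therefore $\langle q,b\rangle$ is a convex combination of sums of $p$ entries of $b$. It is thus at most $\beta_p(b)$, with equality when $p=n$. ■

**Remark 2.1** *Formula (1.1), an input in [5], is now a consequence. The inclusion $\mathcal O(B)\subseteq S_2$ gives the lower bound. If $A=V\operatorname{Diag}(a)V^T$ with $V\in\mathcal O$, the bound is attained at $V\operatorname{Diag}(Qb)V^T\in\mathcal O(B)$, where $Q\in\Pi$ minimizes $\langle a,Qb\rangle$.*

# 3 Comparison of the Proofs

Table 1 lists what each method needs to pass from majorization to membership in the convex hull.

| Method | Ingredients |
|---|---|
| Separation in $\mathcal S^n$ [5] | Formula (1.1), compactness of $\operatorname{conv}\mathcal O(B)$, a separating matrix, summation by parts |
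| Separation in $\mathbb R^n$ [1] | A separating vector, the rearrangement inequality, summation by parts |
| Transfers [7] | A rule for choosing each transfer, a check that majorization survives it, a termination argument |
| Extreme points | Classification of the extreme points, the theorem that a compact convex set is their hull |
| Horn's theorem [2, 3] | A pivot index, a plane rotation, a check that the reduced vectors are majorized, induction on $n$ |
| Section 2 | Identity (2.2), convexity and continuity of a distance |

Table 1: Ingredients of the main implication

Each earlier method finds an auxiliary object, such as a hyperplane, an intermediate vector or an extreme point, and then analyzes it. In Section 2 the weights are given by a formula, and one convexity inequality finishes the argument. The partial sums $s_k$ still appear, but only through the coordinatewise identity (2.1). The cost is one limit to allow equal entries. It needs no estimate, because the weights have already cancelled.

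The remaining inclusions require no further tools. In particular, Step 4 reuses Lemma 2.1, whereas [5] appeals to (1.1) and [1] appeals to the min-max principle.

# 4 Conclusion

We have proved all the equalities of [5, Theorem 2.1] for an arbitrary real symmetric matrix, with no restriction on the signs or multiplicities of its eigenvalues. The spectral theorem reduces them to one statement about vectors. That statement follows by applying a symmetric convex function to (2.2) and cancelling.
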